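# Oracle-Efficient Uncoupled Learning Dynamics Need $\tilde\Theta(\sqrt d)$ Phases for Last-Iterate Convergence in Bilinear Saddle-Point Problems over Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study last-iterate convergence when each player can access its convex action set only through a linear optimization oracle. Maiti et al. (2026) gave uncoupled dynamics for bandit feedback that call the oracles between phases of play. In dimension $d$, their duality gap in phase $t$ is $\tilde O(d^3/t)$. We show that, up to logarithms, the factor $d^3$ can be lowered to $\sqrt d$ and no further. Our main contribution is a lower bound: with polynomially many oracle calls, the gap stays above $1$ for $\Omega(\sqrt{d/\log d})$ phases, even if the payoff matrix is known and the players communicate freely during each phase. We complement it with uncoupled dynamics whose gap is $O(\sqrt{d\log d}/t)$ on all convex sets. The same tools determine the cost of oracle efficiency for a single learner: the best regret guarantee, relative to the minimax regret of the given action set, is a factor $\tilde\Theta(d^{1/3})$.

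## 1 INTRODUCTION

When two no-regret learners play a zero-sum game, their average strategies approach equilibrium. Optimistic Follow-the-Regularized-Leader (OFTRL) does so at rate $1/t$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015), and Cai et al. (2025) showed how to transfer such guarantees to the strategies actually played. The constant in the rate is governed by the range of a strongly convex regularizer on each action set.

For general convex sets under bandit feedback, Dong et al. (2024) proved convergence in expectation. Maiti et al. (2026) obtained a high-probability bound of $\tilde O(d^3k^{-1/4})$ in round $k$, where $d$ bounds both dimensions. Their players need only a linear optimization oracle. Play is divided into phases, the oracles are consulted between phases, and the gap in phase $t$ is $\tilde O(d^3/t)$.

It is unclear how much of this dimension factor is necessary. Their regularizer has range $O(d^2)$ on every set, whereas the best regularizer has range $\Theta(\log d)$ on the simplex and $\Theta(d)$ on the cube. One might expect that a more careful use of the oracle would recover the best constant for each set. This leads to the following question:

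> *If each player sees its action set only through a linear optimization oracle, how many phases do uncoupled dynamics need before their iterates are close to equilibrium?*

### 1.1 Problem Setting

We answer this question up to a logarithmic factor, in the model of Maiti et al. (2026). The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex, $|\langle x,Ay\rangle|\le1$ on $\mathcal X\times\mathcal Y$, and $d=\max\{n,m\}$. In round $k$ the players choose $x_k\in\mathcal X$ and $y_k\in\mathcal Y$ and observe the number $\langle x_k,Ay_k\rangle$. The row player maximizes it. Neither player is given $A$ or the opponent's actions, set or dimension. We measure progress by
$$\operatorname{Gap}(x,y)=\max_{x'\in\mathcal X}\langle x',Ay\rangle-\min_{y'\in\mathcal Y}\langle x,Ay'\rangle\in[0,2].$$

An *oracle* for $\mathcal X$ maps $\theta$ to a maximizer $\mathcal O(\theta)$ of $\langle\theta,\cdot\rangle$ over $\mathcal X$. In *phased dynamics*, phase $t$ consists of $B_t$ rounds and is preceded by a *break*. A player may call its own oracle, adaptively, during breaks only. No other computation is restricted. The algorithm of Maiti et al. has this form, with $B_t=t^3\log(8t^2/\delta)$.

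We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $h_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $K_{\mathcal X}=\frac12(\mathcal X-\mathcal X)$. Its dual $\|g\|_{*,\mathcal X}$ is half the oscillation of $\langle g,\cdot\rangle$ on $\mathcal X$. This primal norm dominates the one used by Maiti et al., whose unit ball is $\operatorname{conv}(\mathcal X\cup-\mathcal X)$.

### 1.2 Contributions

Our main result (Theorem 2.3) is that dynamics with $Q$ calls per break and $Q$ rounds per phase can be kept at gap above $1$ for $\Omega(\sqrt{d/\log(Qd)})$ phases. The hard sets have regularizers of range $O(\log d)$, so the obstruction comes from the oracle access.

Next, we give uncoupled dynamics with gap $O(\sqrt{d\log(2d)}/t)$ in every round of phase $t$, for all convex sets (Theorem 4.6). On the schedule of Maiti et al., this improves $\tilde O(d^3k^{-1/4})$ to $\tilde O(\sqrt d\,k^{-1/4})$. By the lower bound, $\sqrt d$ is the best possible factor in front of $k^{-1/4}$ on that schedule.

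Finally, we consider a single learner facing arbitrary linear utilities. An oracle-efficient learner can come within a factor $\tilde O(d^{1/3})$ of the minimax regret on every set, and this factor is optimal (Theorem 5.1).

Our lower bound counts phases and determines the dependence on dimension. It does not determine the best exponent of $k$ when the oracle may be called after every round.

### 1.3 Related Work

For matrix games with sampled actions, last-iterate rates are studied by Cai et al. (2023), Fiegel et al. (2025, 2026) and Hait et al. (2026). Kornowski and Shamir (2024) and Wu and Fang (2026) bound the number of matrix-vector products needed to solve a game. In these works the action sets are known and the matrix is hidden. In our lower bound it is the reverse.

Hazan and Koren (2016) showed that learning with $N$ experts takes $\tilde\Theta(\sqrt N)$ time given an optimization oracle. There $N$ is the dimension, so their bound does not restrict a learner allowed polynomially many calls in the dimension. Grimmer and Liu (2026) and Pokutta (2026) bound the total number of calls needed for convex minimization. Closest to Section 5, Gatmiry et al. (2024) compute nearly optimal regularizers in exponential time. They show that verifying strong convexity is hard, and leave open whether a good regularizer can be computed without verifying it. Theorem 5.1 rules this out in the linear optimization oracle model.

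Our construction borrows random hidden directions from Nemirovski (1994), and the idea of shielding them from the wall function of Bubeck et al. (2019). The latter prove a $\tilde\Omega(\sqrt d)$ depth bound for nonadaptive batches of queries, at an accuracy that shrinks with $d$. Our calls are adaptive within a break, and our gap is constant. Splitting a chain between two parties appears in Arjevani and Shamir (2015). Games won by naming the larger number are known to be hard for double oracle methods (Zhang and Sandholm, 2024).

Our algorithms use perturbed leaders (Kalai and Vempala, 2005), viewed as regularization (Abernethy et al., 2014) and combined with optimism as in Suggala and Netrapalli (2020). The perturbation comes from the $\ell$-position of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989), used algorithmically by Dadush and Vempala (2012). The new ingredient is the coupling between the two players' perturbations in Lemma 4.4.

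## 2 LOWER BOUND FOR LAST-ITERATE CONVERGENCE

Each action set will contain a chain of points, and the player who is further along its chain wins. The oracle conceals the next point of a chain until the player knows a certain random direction. That direction is revealed only by the opponent's oracle. We construct the sets in Section 2.1, exhibit their regularizers in Section 2.2, and state the main result in Section 2.3.

### 2.1 Action sets with a hidden chain

Fix an integer $N\le d/2$ and put
$$\gamma=2\sqrt{\log(20Qd^2)/d},\qquad \rho=\gamma\sqrt N.$$
We will always have $\rho\le1$. Let $u_1,\dots,u_N$ be uniformly random orthonormal vectors in $\mathbb R^d$, and let $P$ be the projection onto their span. Let $\mathcal F_j$ be generated by $u_1,\dots,u_j$ and all internal randomness of the learners.

Given $\mathcal F_j$, each $u_s$ with $s>j$ is uniform on the unit sphere of a space of dimension at least $d/2$. The standard spherical cap bound gives, for every $\mathcal F_j$-measurable vector $v$,
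$$\Pr\big(|\langle v,u_s\rangle|>\gamma|v|\big)\le2e^{-d\gamma^2/4}=\frac1{10Qd^2}.\tag{1}$$

For $0\le j\le N$, define the symmetric convex bodies
$$\mathcal C_j=\Big\{z:\ |z|\le1,\ \ \sum_{s\le j}\big(\langle z,u_s\rangle^2-\gamma^2\big)_+\le\rho^2\Big\},\qquad\mathcal C=\mathcal C_N.$$
They decrease with $j$, and
$$\{z:|z|\le1,\ |Pz|\le\rho\}\subseteq\mathcal C\subseteq\{z:|z|\le1,\ |Pz|\le\sqrt2\rho\}.\tag{2}$$

Take fixed coefficients $\alpha_1,\dots,\alpha_N$ with $\bar\alpha=\max_s|\alpha_s|>0$, and an index set $I\subseteq\{0,\dots,N\}$ with $\min I<N$. The associated *chain set* is
$$\mathcal S=\operatorname{conv}\bigcup_{j\in I}(p_j+r_j\mathcal C),\qquad p_j=\sum_{s\le j}\alpha_su_s,\qquad r_j=\bar\alpha\gamma(N-j).$$

For $j\in I\cup\{N\}$, let $z_j(\theta)$ be the shortest maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal C_j$. Among the points $p_i+r_iz_j(\theta)$ with $i\in I$ and $i\le j$, let $\mathcal O_j(\theta)$ be the one with the largest inner product with $\theta$, breaking ties toward the smallest $i$. Then $\mathcal O_N$ is an exact oracle for $\mathcal S$, while $\mathcal O_j$ depends only on $u_1,\dots,u_j$.

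**Lemma 2.1 (Concealment).** *If $j\in I$ and $\theta$ is $\mathcal F_j$-measurable, then $\Pr(\mathcal O_j(\theta)\ne\mathcal O_N(\theta))\le1/(10Qd)$.*

*Proof.* Let $\theta_\perp$ be the component of $\theta$ orthogonal to $u_1,\dots,u_j$. Put $w=\theta_\perp/|\theta_\perp|$, with $w=0$ if $\theta_\perp=0$, and put $z=z_j(\theta)$. By (1) and $2N\le d$, except with probability $1/(10Qd)$ we have
$$|\langle w,u_s\rangle|\le\gamma\quad\text{and}\quad|\langle z,u_s\rangle|\le\gamma\qquad\text{for all }s>j.$$
On this event $w,z\in\mathcal C$. Since $\mathcal C\subseteq\mathcal C_j$, it follows that $z_N(\theta)=z$ and $\langle\theta,z\rangle\ge\langle\theta,w\rangle=|\theta_\perp|$. For every $i>j$,
$$\langle\theta,p_i-p_j\rangle\le\bar\alpha\gamma(i-j)|\theta_\perp|\le(r_j-r_i)\langle\theta,z\rangle.$$
Thus no index above $j$ is strictly better than $j$, and the two oracles return the same point. ∎

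### 2.2 A regularizer with small range

**Lemma 2.2 (Small range).** *Every chain set $\mathcal S$ has a regularizer $\phi$ that is $1$-strongly convex with respect to $\|\cdot\|_{\mathcal S}$ and satisfies $\max\phi-\min\phi\le2\log(N+1)+3$.*

*Proof.* Let $r=\max_{j\in I}r_j$ and $\|c\|_E^2=|c-Pc|^2+|Pc|^2/\rho^2$. By (2), $\mathcal C$ contains the unit ball of $\|\cdot\|_E$, and $\|c\|_E^2\le3$ on $\mathcal C$. Each $x\in\mathcal S$ can be written as $\sum_j\mu_jp_j+rc$, with $\mu$ a probability vector on $I$ and $c\in\mathcal C$. Let $\phi(x)$ be the minimum of
$$2\sum_j\mu_j\log\mu_j+\|c\|_E^2$$
over these representations. The bound on the range follows.

By Pinsker's inequality, the objective is $1$-strongly convex in the norm $\|\mu\|_1+\|c\|_E$. Since $p_j\in\mathcal S$ and $r\mathcal C\subseteq K_{\mathcal S}$, representations of two points satisfy
$$\|x-x'\|_{\mathcal S}\le\|\mu-\mu'\|_1+\|c-c'\|_E.$$
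Taking convex combinations of optimal representations proves that $\phi$ is $1$-strongly convex. ∎

**Remark:** Given these regularizers and one exact gradient per phase, the averaged iterates of OFTRL have gap $O(\log d/t)$ for every admissible matrix, by the bound of Syrgkanis et al. (2015).

### 2.3 Main result

**Theorem 2.3.** *Let $d,Q,\tau$ be positive integers with*
$$\tau\le\frac1{80}\sqrt{\frac d{\log(20Qd^2)}},$$
*and let $A=0.9\,I_d$. Consider any randomized phased dynamics that, up to phase $\tau$, use at most $Q$ rounds per phase and at most $Q$ oracle calls per player per break. There are chain sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, with exact oracles and payoffs in $[-1,1]$, such that with probability at least $0.9$,*
$$\operatorname{Gap}(x_k,y_k)>1\quad\text{in every round of the first }\tau\text{ phases.}$$
*This holds even if the players know $A$, share their randomness, and exchange everything they know during each phase.*

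For polynomial $Q$, any guarantee $F(d)\operatorname{polylog}(t)/t$ therefore has $F(d)=\tilde\Omega(\sqrt d)$. Even $Q=\exp(d^{1-\epsilon})$ leaves a lower bound of $\Omega(d^{\epsilon/2})$ phases, for any fixed $\epsilon\in(0,1)$.

## 3 TECHNICAL DETAILS FOR OUR MAIN RESULT

Set $N=2\tau+2$ and $\zeta=\gamma N$. The assumption on $\tau$ gives $N\le d/2$ and $\gamma\le\rho\le\zeta\le0.1$. We build both sets from the same $u_1,\dots,u_N$. The row player's chain and the column player's chain are
$$p_i=\sum_{s\le i}u_s\quad(i=1,3,\dots,N-1),\qquad q_j=-u_1+2\sum_{s=2}^j(-1)^su_s\quad(j=2,4,\dots,N).$$
Then
$$\langle p_i,q_j\rangle=(-1)^{\min\{i,j\}}=\begin{cases}+1,&i>j,\\-1,&i<j.\end{cases}\tag{3}$$

**The payoffs are bounded.** Every $x\in\mathcal X$ has the form $\bar p+c$, with $\bar p\in\operatorname{conv}\{p_i\}$ and $c\in\zeta\mathcal C$. Every $y\in\mathcal Y$ has the form $\bar q+c'$, with $\bar q\in\operatorname{conv}\{q_j\}$ and $c'\in2\zeta\mathcal C$. We have $|\bar p|\le\sqrt N$, $|\bar q|\le2\sqrt N$ and $\rho\sqrt N=\zeta$. By (2),
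$$|\langle x,y\rangle-\langle\bar p,\bar q\rangle|\le|\bar p||Pc'|+|\bar q||Pc|+|c||c'|\le(4\sqrt2+2)\zeta^2\le0.08.\tag{4}$$
Hence $|\langle x,Ay\rangle|\le0.9\cdot1.08<1$.

**A small gap requires the last direction.** Suppose $y\in\mathcal Y$ satisfies
$$|\langle y,u_N\rangle|\le\gamma|y|.\tag{5}$$
Let $\mu$ be the weight of $q_N$ in $\bar q$. Then $\langle y,u_N\rangle=2\mu+\langle c',u_N\rangle$, so
$$2\mu\le\gamma(2\sqrt N+2\zeta)+2\sqrt2\,\zeta\rho\le0.25.$$
By (3) and (4), $\langle p_{N-1},y\rangle\ge1-2\mu-0.08\ge0.67$. They also give $\langle x,q_N\rangle\le-0.92$ for every $x\in\mathcal X$. Therefore $\operatorname{Gap}(x,y)\ge0.9\cdot1.59>1$.

**The last direction stays hidden.** Consider an auxiliary run with the same randomness. In break $t$, the row player's calls are answered by its truncated oracle $\mathcal O_{2t-1}$, and the column player's calls by its truncated oracle $\mathcal O_{2t}$. If the dynamics are undefined on some sequence of answers, extend them arbitrarily within the same budget.

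The matrix is fixed, so rewards are functions of the actions. By induction on $t$, everything known to either player before break $t$ is $\mathcal F_{2t-2}$-measurable. During the break, the row player does not see the column player's answers. Its calls are therefore $\mathcal F_{2t-1}$-measurable. The column player's calls, and all actions and messages of phase $t$, are $\mathcal F_{2t}$-measurable.

Lemma 2.1 now applies to each of the at most $2\tau Q$ calls of the auxiliary run. Since $2\tau<N$, inequality (1) applies to $u_N$ and each of its at most $\tau Q$ column actions. With probability at least $1-3\tau Q/(10Qd)\ge0.9$, every auxiliary answer equals the true answer and every column action satisfies (5).

On this event the real run coincides with the auxiliary run, by induction over the calls, and every gap exceeds $1$. Averaging over $u_1,\dots,u_N$ gives a fixed instance with the same probability bound. This proves Theorem 2.3. ∎

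## 4 ALGORITHM MATCHING THE LOWER BOUND

On the cube $[-1,1]^d$, every regularizer that is $1$-strongly convex in $\|\cdot\|_{\mathcal X}$ has range at least $d/2$. To see this, start at the origin and set one coordinate at a time to whichever of $\pm1$ gives the larger value. To reach $\sqrt d$, we therefore let the row player's regularizer depend on the game. The column player computes an experimental design and plays it, and the row player builds its regularizer from the resulting utility vectors.

### 4.1 Sampling method and estimator

Each player first finds the affine hull of its set, with two calls per dimension, and works inside it. We keep the letters $n,m$ for the dimensions and assume they are positive, since a singleton set only removes terms below.

Two calls to the oracle for $\mathcal Y$ implement an oracle for $K_{\mathcal Y}$. The barycentric spanner algorithm of Awerbuch and Kleinberg (2008) then finds, in $O(m^2\log(2m))$ calls, a basis $\frac12(y_i-y_i')$ with $y_i,y_i'\in\mathcal Y$ in which all coordinates of $K_{\mathcal Y}$ lie in $[-2,2]$. Use this basis, with the origin at the mean of the $2m$ points. Then
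$$[-1/m,1/m]^m\subseteq\mathcal Y,\qquad e_1,\dots,e_m\in K_{\mathcal Y}\subseteq[-2,2]^m.\tag{6}$$
The row player does the same.

In these coordinates the payoff has the form
$$f(x,y)=\langle x,Ay\rangle+\langle a,x\rangle+\langle b,y\rangle+f(0,0),$$
where we reuse the letter $A$. Taking first and second differences of $f$, which is bounded by $1$, gives
$$\|Ay+a\|_{*,\mathcal X}\le1,\qquad\|A^\top x+b\|_{*,\mathcal Y}\le1,\qquad|\langle v,Av'\rangle|\le\|v\|_{\mathcal X}\|v'\|_{\mathcal Y}\tag{7}$$
for all $x\in\mathcal X$, $y\in\mathcal Y$ and all vectors $v,v'$.

The players hold *anchors* $x^\circ\in\mathcal X$ and $y^\circ\in\mathcal Y$, and share an integer $M$.

**Lemma 4.1 (Exact estimates).** *Let $n\le M^2$ and let the column player choose any $y\in\mathcal Y$. In $4(M^2+1)$ rounds and without oracle calls, the row player can learn $Ay+a$. Every pair played has gap at most $\operatorname{Gap}(x^\circ,y^\circ)+4/M$. The same holds with the roles exchanged.*

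*Proof.* For $x\in\mathcal X$, play the four pairs in
$$\{x^\circ,\ x^\circ+(x-x^\circ)/M\}\times\{y^\circ,\ y^\circ+(y-y^\circ)/M\}.$$
Each of $x$ and $y$ is an affine combination of its two listed points, with coefficients $1-M$ and $M$. The four rewards therefore determine $f(x,y)$. The row player runs through $x=0,e_1/n,\dots,e_n/n$, padded to $M^2+1$ points, and recovers $Ay+a$. Each of the two terms of the gap moves by at most $2/M$. ∎

We call this procedure *showing* $y$. The points shown first come from the following design, whose proof is in Appendix A.

**Lemma 4.2 (Gaussian design).** *Let $\omega(m)=c_0\sqrt{m\log(2m)}$, where $c_0\ge2$ is a suitable absolute constant. With $\operatorname{poly}(m,\log(1/\delta))$ oracle calls one can find an invertible matrix $L$ such that, with probability at least $1-\delta$,*
$$\mathbb E\|LG\|_{*,\mathcal Y}\le\omega(m),\qquad\big(\mathbb E\|L^{-\top}G\|_{\mathcal Y}^2\big)^{1/2}\le\omega(m).$$

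Jensen's inequality gives $\|L^{-\top}e_i\|_{\mathcal Y}\le\omega(m)$. Put $\beta=1/(2M^2\omega(M^2))$, which both players know. If $m\le M^2$, then (6) places every $\beta L^{-\top}e_i$ in $[-1/m,1/m]^m\subseteq\mathcal Y$. Should the design fail and a point fall outside this cube, the column player shows $0$ instead.

### 4.2 Choice of regularizer

For an invertible matrix $S$, define
$$\Psi_{\mathcal X}(\theta)=\mathbb E\,h_{\mathcal X}(\theta+SG).$$
This function is smooth, convex and at least $h_{\mathcal X}$. It satisfies $\Psi_{\mathcal X}(0)=\mathbb E\|SG\|_{*,\mathcal X}$ and $\nabla\Psi_{\mathcal X}(\theta)=\mathbb E\,\mathcal O(\theta+SG)$. Our regularizer is its convex conjugate, for which the FTRL step is $\nabla\Psi_{\mathcal X}$.

**Lemma 4.3 (Smoothing).** *For every $H=\nabla^2\Psi_{\mathcal X}(\theta)$ and all vectors $v,g$:*

1. *$HS=\mathbb E[\mathcal O(\theta+SG)G^\top]$, and $\|HSv\|_{\mathcal X}\le|v|$.*
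2. *$g^\top Hg\le|S^{-1}g|\,\|g\|_{*,\mathcal X}$.*
3. *$|S^\top v|\le\sqrt{\pi/2}\,\Psi_{\mathcal X}(0)\|v\|_{\mathcal X}$ and $\|Sv\|_{*,\mathcal X}\le\sqrt{\pi/2}\,\Psi_{\mathcal X}(0)|v|$.*

*Proof.* The identity follows by differentiating the Gaussian density. Let $c$ be the midpoint of the range of $\langle g,\cdot\rangle$ on $\mathcal X$. Then
$$\langle g,HSv\rangle=\mathbb E\big[(\langle g,\mathcal O(\theta+SG)\rangle-c)\langle G,v\rangle\big]\le\|g\|_{*,\mathcal X}|v|.$$
This proves part 1, and $v=S^{-1}g$ gives part 2. For part 3,
$$\sqrt{2/\pi}\,|S^\top v|=\mathbb E|\langle v,SG\rangle|\le\|v\|_{\mathcal X}\Psi_{\mathcal X}(0).$$
The second inequality of part 3 is the dual of the first. ∎

Define $\Psi_{\mathcal X}$ and $\Psi_{\mathcal Y}$ using matrices $S_{\mathcal X}$ and $S_{\mathcal Y}$. The square root in our rate comes from the next lemma.

**Lemma 4.4 (Coupling).** *For any Hessians $H_{\mathcal X}$ of $\Psi_{\mathcal X}$ and $H_{\mathcal Y}$ of $\Psi_{\mathcal Y}$,*
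$$\big\|H_{\mathcal X}^{1/2}AH_{\mathcal Y}^{1/2}\big\|_{\rm op}^2\le\big\|S_{\mathcal X}^{-1}AS_{\mathcal Y}^{-\top}\big\|_{\rm op}.$$

*Proof.* The left side is the spectral radius of $A^\top H_{\mathcal X}AH_{\mathcal Y}$. This matrix is similar to
$$\big(S_{\mathcal Y}^{-1}A^\top S_{\mathcal X}^{-\top}\big)\big(S_{\mathcal X}^\top H_{\mathcal X}AH_{\mathcal Y}S_{\mathcal Y}\big).$$
By Lemma 4.3(1) and (7), the second factor has operator norm at most $1$. ∎

### 4.3 Convergence guarantee

For $M=2,4,8,\dots$, *epoch* $M$ consists of phases $2M,\dots,4M-1$. The anchors start at the origin. A player plays its anchor in the first three phases, in all spare rounds, and throughout any epoch in which its own dimension exceeds $M^2$.

> **Algorithm 1: epoch $M$**
>
> 1. In the first break, the column player computes $L$ from Lemma 4.2 with failure probability $\delta/(2M)$, and sets $S_{\mathcal Y}=3L$.
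> 2. During the first $M$ phases, it shows $0,\beta L^{-\top}e_1,\dots,\beta L^{-\top}e_m$, padded with zeros to $M^2+1$ points. By subtraction, the row player obtains $R=AL^{-\top}$, padded with zero columns. It sets $S_{\mathcal X}=3\big(RR^\top+I/(4n^2)\big)^{1/2}$.
> 3. Let $g_0^x=0$ and $g_0^y=0$. For $i=1,\dots,M$:
>    - In the break before phase $3M+i-1$, the row player sets $\theta_i^x=\sum_{l<i}g_l^x+g_{i-1}^x$. It lets $\tilde x_i$ be the average of $O(M^2(n+\log(M/\delta)))$ independent copies of $\mathcal O(\theta_i^x+S_{\mathcal X}G)$. The column player computes $\theta_i^y$ and $\tilde y_i$ in the same way.
>    - During that phase, both players show their points. They learn $g_i^x=A\tilde y_i+a$ and $g_i^y=-A^\top\tilde x_i-b$, respectively.
> 4. The new anchors are $\frac1M\sum_i\tilde x_i$ and $\frac1M\sum_i\tilde y_i$.

Step 3 is OFTRL with a sampled update. We prove the following bound in Appendix B.

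**Lemma 4.5 (OFTRL with sampling error).** *Suppose that $\|S_{\mathcal X}^{-1}AS_{\mathcal Y}^{-\top}\|_{\rm op}\le1/9$ and that, for all $i$,*
$$\|\tilde x_i-\nabla\Psi_{\mathcal X}(\theta_i^x)\|_{\mathcal X}\le1/M,\qquad\|\tilde y_i-\nabla\Psi_{\mathcal Y}(\theta_i^y)\|_{\mathcal Y}\le1/M.$$
*Then the new anchors have gap at most $(3w+8)/M$, where $w=\Psi_{\mathcal X}(0)+\Psi_{\mathcal Y}(0)$.*

**Theorem 4.6.** *Fix any common schedule with $B_t\ge t^3$. With probability at least $1-\delta$, for every phase $t$ and every round $k$ in it, Algorithm 1 satisfies*
$$\operatorname{Gap}(x_k,y_k)=O\!\left(\frac{\sqrt{d\log(2d)}}t\right).$$
*Break $t$ uses $\operatorname{poly}(d,t,\log(1/\delta))$ oracle calls. For $B_t=t^3$, the gap is $O(\sqrt{d\log(2d)}\,k^{-1/4})$.*

*Proof.* Every phase of epoch $M$ has at least $8M^3$ rounds. Step 2 needs $4(M^2+1)^2\le8M^4$ rounds, and each iteration of step 3 needs $8(M^2+1)\le8M^3$. The algorithm therefore fits the schedule.

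Consider an epoch with $M^2\ge d$ in which the design succeeds. By construction,
$$\|S_{\mathcal X}^{-1}AS_{\mathcal Y}^{-\top}\|_{\rm op}=\tfrac13\|S_{\mathcal X}^{-1}R\|_{\rm op}\le\tfrac19.$$
We have $\Psi_{\mathcal Y}(0)\le3\omega(m)$. By (6) and (7),
$$\Psi_{\mathcal X}(0)\le3\,\mathbb E\|AL^{-\top}G\|_{*,\mathcal X}+\frac3{2n}\mathbb E\|G\|_{*,\mathcal X}\le3\omega(m)+3.$$

To control the sampling error, apply Hoeffding's inequality on a $1/2$-net of the dual unit sphere. Such a net needs at most $5^n$ points for the row player and $5^m$ for the column player. Each of the $2M$ sample averages is then within $1/M$ of its mean, except with probability $\delta/(4M^2)$. By Lemma 4.5, the epoch produces anchors of gap $O(\omega(m)/M)$, except with probability $\delta/M$. These failure probabilities sum to at most $\delta$.

By Lemma 4.1, every pair played in the following epoch has gap $O(\omega(m)/M)=O(\omega(m)/t)$. The remaining phases have $t=O(\sqrt d)$, where the claim follows from $\operatorname{Gap}\le2$. Finally, $B_t=t^3$ implies $k\le t^4$. ∎

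**Remark:** Apart from oracle calls, the algorithm performs only Gaussian sampling and standard matrix computations. It relies on exact rewards, a common clock, and each player knowing whether it is the row or the column player.

## 5 THE PRICE OF COMPUTATIONAL EFFICIENCY FOR A SINGLE LEARNER

We now ask how well one learner can adapt to the geometry of its set without a cooperating opponent. A sequence $g_1,\dots,g_T$ with $\|g_t\|_{*,\mathcal X}\le1$ is fixed in advance. In round $t$ the learner chooses $x_t\in\mathcal X\subset\mathbb R^d$ and then observes $g_t$. Its regret is $h_{\mathcal X}(\sum_tg_t)-\sum_t\langle g_t,x_t\rangle$. Let $V_T(\mathcal X)$ be the least worst-case expected regret of a learner that knows $\mathcal X$ completely.

**Theorem 5.1.**

1. *There is a learner that, given $T$, makes $\operatorname{poly}(d,\log T)$ initial oracle calls and one call per round, and has expected regret $O((d\log(2d))^{1/3})\,V_T(\mathcal X)$ on every $\mathcal X$.*
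2. *Suppose $\gamma=2\sqrt{\log(20Qd^2)/d}\le1/27$, and let $T=\lfloor\gamma^{-4/3}\rfloor$. Every learner with at most $Q$ calls before each round has expected regret at least $T/10$ on some instance with $V_T(\mathcal X)=O(\sqrt{T\log T})$.*

*For polynomial $Q$, the best possible ratio to $V_T(\mathcal X)$ is thus $\tilde\Theta(d^{1/3})$.*

*Proof of part 1.* Apply Lemma 4.2 to $\mathcal X$ with $\delta=1/(2T)$. Failure adds at most $1$ to the expected regret, so assume success. Write $\omega=\omega(d)$ and put
$$s=\sqrt T\,\omega^{-1/3},\qquad\Theta_t=\sum_{l\le t}g_l,\qquad\Sigma_t=s^2LL^\top+\sum_{l<t}g_lg_l^\top.$$
The learner plays $x_t=\mathcal O(\Theta_{t-1}+\Sigma_t^{1/2}G)$ with a fresh $G$.

Let $\Psi_t$ be the smoothing with $S=\Sigma_t^{1/2}$. Put $\lambda_t=|\Sigma_t^{-1/2}g_t|$ and $q(r)=\Psi_t(\Theta_{t-1}+rg_t)$. Then $q'(0)=\mathbb E\langle g_t,x_t\rangle$, the values of $q'$ lie in an interval of length $2$, and $q''\le\lambda_t$ by Lemma 4.3(2). For a standard normal $\xi$,
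$$\Psi_{t+1}(\Theta_t)=\mathbb E\,q(1+\xi)\le\Psi_t(\Theta_{t-1})+\mathbb E\langle g_t,x_t\rangle+\min\{\lambda_t,3\}.$$

We sum these terms with the usual log-determinant potential. Let $\Gamma$ have columns $g_1,\dots,g_T$, and let $\nu$ be the sum of the singular values of $L^{-1}\Gamma$. Since $\log(1+r^2)\le r$ for $r\ge0$,
$$\sum_t\log(1+\lambda_t^2)=\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le\frac\nu s.$$
Also $\min\{\lambda,3\}^2\le4\log(1+\lambda^2)$ and $\Psi_1(0)\le s\omega$. By Cauchy–Schwarz,
$$\mathbb E[\text{regret}]\le s\omega+2\sqrt{T\nu/s}.\tag{8}$$

It remains to bound $\nu$. Let $G\in\mathbb R^T$ and $\varepsilon=\operatorname{sign}(G)$. Against the utilities $\varepsilon_tg_t$, every learner has expected regret $\mathbb E\|\Gamma\varepsilon\|_{*,\mathcal X}$, so this quantity is at most $V_T$. The same argument with one repeated utility of dual norm $1$ gives $V_T\ge\sqrt{T/2}$. By bounded differences, $\|\Gamma\varepsilon\|_{*,\mathcal X}$ has variance at most $T$. Its second moment is therefore at most $3V_T^2$.

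Choose $U$ with $\|U\|_{\rm op}\le1$ and $\nu=\operatorname{tr}(U^\top L^{-1}\Gamma)$. Then
$$\nu=\sqrt{\pi/2}\ \mathbb E\langle L^{-\top}UG,\Gamma\varepsilon\rangle\le\sqrt{\pi/2}\cdot\omega\cdot\sqrt3\,V_T\le3\omega V_T.$$
Here we used Cauchy–Schwarz and the fact that decreasing the covariance of a centered Gaussian cannot increase the mean of a convex function. Substituting in (8) gives expected regret at most $6\omega^{2/3}V_T$. ∎

*Proof of part 2.* Let $\mathcal X$ be the chain set with $N=T$, $I=\{0,\dots,N\}$ and every $\alpha_s=\rho$. Then $N\le d/2$, $\rho\le\gamma^{1/3}\le1/3$ and $r_0=\gamma^2N^{3/2}\le1$. By Lemma 2.2, FTRL gives $V_T(\mathcal X)=O(\sqrt{T\log T})$.

Take $g_t=u_t/(3\rho)$. By (2), $|\langle g_t,x\rangle|\le(1+\sqrt2)/3$ on $\mathcal X$, so the utilities are admissible. The point $p_N$ earns $1/3$ in every round. In particular, the regret is always at least $-T/2$.

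Consider an auxiliary run in which calls before round $t$ are answered by $\mathcal O_{t-1}$. These calls and $x_t$ are $\mathcal F_{t-1}$-measurable. Since $N(Q+1)\le Qd$, Lemma 2.1 and (1) show that, with probability at least $0.9$, this run equals the real run and $|\langle x_t,u_t\rangle|\le\gamma|x_t|$ for all $t$. On this event,
$$\langle g_t,x_t\rangle\le\frac{\gamma(\rho\sqrt N+r_0)}{3\rho}=\frac{\rho+\rho^2}3\le\frac16.$$
The expected regret is thus at least $0.9\,T/6-0.1\,T/2=T/10$. Averaging over $u_1,\dots,u_N$ fixes an instance. ∎

**Remark:** FTRL with a $1$-strongly convex regularizer of range $D$ has regret $O(\sqrt{DT})$. Hence any construction of regularizers whose FTRL steps take polynomially many oracle calls has range $\tilde\Omega(d^{2/3})$ on some set where $O(\log d)$ is possible.

## 6 CONCLUSION

We showed that oracle-efficient uncoupled dynamics need $\tilde\Theta(\sqrt d)$ phases to reach a constant duality gap. We also showed that oracle efficiency costs a single learner a factor $\tilde\Theta(d^{1/3})$ in regret. Several questions remain.

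First, our design step uses about $m$ utility vectors. Do $\tilde O(\sqrt d)$ phases still suffice if each phase reveals only one? Next, the regret separation occurs at a horizon near $d^{2/3}$. Does it persist at much longer horizons? Finally, can the phase bound of Theorem 4.6 be retained when rewards are noisy?

# Supplementary Material

Appendix A constructs the Gaussian design of Lemma 4.2. Appendix B proves Lemma 4.5.

## A Computing the Gaussian design

We use Pisier's $K$-convexity bound (Pisier, 1989, Chapter 2) in the following form. There is an absolute constant $c_1$ such that, for every norm on $\mathbb R^m$ and every measurable map $F$ from $\mathbb R^m$ into its unit ball, the matrix $Z=\mathbb E[F(G)G^\top]$ satisfies
$$\big(\mathbb E\|ZG\|^2\big)^{1/2}\le c_1\log(2m).\tag{9}$$

For an invertible $L$, let $\Psi$ be the smoothing of $h_{\mathcal Y}$ with $S=L$, and put
$$\ell=\Psi(0),\qquad W=L^\top\nabla^2\Psi(0)L,\qquad F(G)=\tfrac12\big(\mathcal O(LG)-\mathcal O(-LG)\big)\in K_{\mathcal Y}.$$
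By Lemma 4.3(1), $W=\mathbb E[L^\top F(G)G^\top]$. This matrix is symmetric and positive semidefinite, and its trace is $\ell$.

**Stopping condition.** Suppose $W\succeq\frac\ell{4m}I$. Then $WG$ has covariance at least $(\frac\ell{4m})^2I$. Applying (9) with $Z=L^{-\top}W$ gives
$$\ell\cdot\big(\mathbb E\|L^{-\top}G\|_{\mathcal Y}^2\big)^{1/2}\le4c_1m\log(2m).$$
The left side is unchanged when $L$ is rescaled. Rescaling so that $\ell$ is within a factor $2$ of $\sqrt{m\log(2m)}$ yields both bounds of the lemma.

**The iteration.** Start from $L=I$ in the coordinates (6). By Lemma 4.3(3), $|L^\top F(G)|\le\sqrt{\pi/2}\,\ell$, so the entries of $L^\top F(G)G^\top$ are subgaussian with parameter $O(\ell)$. A symmetrized sample mean $\widehat W$ of $O(m^4\log(2m/\delta'))$ samples therefore has entrywise error at most $\ell/(100m^2)$, with probability at least $1-\delta'$. Its errors in operator norm and in trace are then at most $\ell/(100m)$.

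If $\lambda_{\min}(\widehat W)\ge\operatorname{tr}(\widehat W)/(3m)$, the stopping condition holds, and we rescale using $\operatorname{tr}\widehat W$ as an estimate of $\ell$. Otherwise, a unit eigenvector $v$ for the smallest eigenvalue of $\widehat W$ satisfies $v^\top Wv\le\ell/(2m)$. We then replace $L$ by $L(I+svv^\top)^{1/2}$, where $s=1/(8m)$.

**Progress.** Let $q(r)=\Psi(rLv)$, so that $q'(r)=\mathbb E\langle\mathcal O(L(G+rv)),Lv\rangle$. Differentiate the Gaussian density three more times and center the integrand as in Lemma 4.3. For a standard normal $\xi$, this gives
$$|q''''(r)|\le\|Lv\|_{*,\mathcal Y}\,\mathbb E|\xi^3-3\xi|\le\sqrt{\pi/2}\,\ell\cdot\sqrt6\le4\ell.$$
By Taylor's theorem, the new value of $\ell$ is
$$\mathbb E\,q(\sqrt s\,\xi)\le\ell+\frac s2v^\top Wv+\frac{s^2}2\ell\le\ell\Big(1+\frac{5s}{16m}\Big).$$
Meanwhile $\log|\det L|$ grows by $\frac12\log(1+s)\ge15s/32$. The potential $\log|\det L|-m\log\ell$ thus grows by at least $5s/32$ per iteration.

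By (6), the potential starts at no less than $-m\log(2m)$. Since $e_i\in K_{\mathcal Y}$, Lemma 4.3(3) bounds the length of each row of $L$ by $\sqrt{\pi/2}\,\ell$. Hadamard's inequality then bounds the potential by $\frac m2\log(\pi/2)$. The procedure therefore stops within $O(m^2\log(2m))$ iterations. Capping it at this number and choosing $\delta'$ for a union bound proves Lemma 4.2. ∎

## B OFTRL with sampling error

We work on $\mathcal X\times\mathcal Y$ with $\Psi(\theta^x,\theta^y)=\Psi_{\mathcal X}(\theta^x)+\Psi_{\mathcal Y}(\theta^y)$. Define
$$D(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle,\qquad\|g\|_\Psi=\sup_\theta\big|\nabla^2\Psi(\theta)^{1/2}g\big|.$$
Let $J(x,y)=(Ay,-A^\top x)$. This map is skew-symmetric. By Lemma 4.4, $\|JH^{1/2}e\|_\Psi\le|e|/3$ for every Hessian $H$ of $\Psi$ and every vector $e$.

**A stability inequality.** Put $v=\nabla\Psi(\theta)-\nabla\Psi(\theta')$. Taylor's theorem gives, for every $g$,
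$$0\le D(\theta-g,\theta')\le D(\theta,\theta')-\langle g,v\rangle+\tfrac12\|g\|_\Psi^2.$$
Optimizing the scale of $g$ yields $|\langle g,v\rangle|\le\|g\|_\Psi\sqrt{2D(\theta,\theta')}$. Take $g=JH^{1/2}e$ and maximize over Hessians $H$ and unit vectors $e$. We obtain
$$\big\|J(\nabla\Psi(\theta)-\nabla\Psi(\theta'))\big\|_\Psi^2\le\tfrac29D(\theta,\theta').\tag{10}$$

**The sampling error.** Write $\theta_i=(\theta_i^x,\theta_i^y)$, $z_i=\nabla\Psi(\theta_i)$, $\tilde z_i=(\tilde x_i,\tilde y_i)$ and $\Delta_i=\tilde z_i-z_i$. By Lemma 4.3(2), (7) and Lemma 4.3(3),
$$(A\Delta_i^y)^\top H_{\mathcal X}(A\Delta_i^y)\le\frac{|S_{\mathcal X}^{-1}A\Delta_i^y|}M\le\frac{|S_{\mathcal Y}^\top\Delta_i^y|}{9M}\le\frac{\Psi_{\mathcal Y}(0)}{4M^2}.$$
The other block is bounded in the same way. Hence $\|J\Delta_i\|_\Psi^2\le w/(4M^2)$.

**The regret decomposition.** Let $g_i=(g_i^x,g_i^y)$ and $\Theta_i=\sum_{l\le i}g_l$, so that $\theta_i=\Theta_{i-1}+g_{i-1}$. Put $D_i^+=D(\Theta_i,\theta_i)$ and $D_i^-=D(\Theta_{i-1},\theta_i)$. Then
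$$\Psi(\Theta_i)-\Psi(\Theta_{i-1})=\langle g_i,z_i\rangle+D_i^+-D_i^-.$$
Since $f$ is affine in each argument, $M$ times the gap of the new anchors equals $h_{\mathcal X\times\mathcal Y}(\Theta_M)-\sum_i\langle g_i,\tilde z_i\rangle$. We have $h_{\mathcal X\times\mathcal Y}\le\Psi$, and (7) gives $|\langle g_i,\Delta_i\rangle|\le2/M$. Therefore
$$M\cdot\operatorname{Gap}\le w+2+\sum_i(D_i^+-D_i^-).\tag{11}$$

**Combining the bounds.** By convexity and (7), $D_1^+\le\langle g_1,\nabla\Psi(g_1)-\nabla\Psi(0)\rangle\le4$. For $i\ge2$, we have $D_i^+\le\frac12\|g_i-g_{i-1}\|_\Psi^2$ and
$$g_i-g_{i-1}=J\big(z_i-\nabla\Psi(\Theta_{i-1})\big)+J\big(\nabla\Psi(\Theta_{i-1})-z_{i-1}\big)+J(\Delta_i-\Delta_{i-1}).$$
Applying (10) to the first two terms gives
$$D_i^+\le\tfrac13D_i^-+\tfrac13D_{i-1}^++\frac{3w}{2M^2}.$$
Summing over $i$ and rearranging yields
$$\sum_iD_i^+\le6+\tfrac12\sum_iD_i^-+\frac{9w}{4M}.$$
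Since $M\ge2$, substitution in (11) gives $M\cdot\operatorname{Gap}\le3w+8$. This proves Lemma 4.5. ∎
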